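# How Far Is Stochastic Transitivity from Random Utility? Sharp Constants and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise comparison probabilities are commonly modeled either as strongly stochastically transitive (SST) or as the marginals of a random ranking. Neither model contains the other. We ask by how much, and find the exact answer. Every SST matrix, on any number of items, agrees in every entry with the marginals of some random ranking to within
$$\varepsilon_*=\frac{11+\sqrt{22}}{198}=0.07924\ldots,$$
and no smaller constant suffices. The ranking can be sampled in polynomial time. If all comparison probabilities are at least $\gamma$ away from $\frac12$, the sharp constant is $\varepsilon_*(1-6\gamma)_+$. Thus two-thirds is precisely the majority at which strong stochastic transitivity implies random utility. Approaching $\varepsilon_*$ on $n$ items takes on the order of $\log n$ distinct rankings: with $o(\log n)$ of them, the best constant is $\frac1{12}$. In the opposite direction, no bound better than the trivial $\frac12$ holds.

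## 1 Introduction

There are two classical ways to say that noisy comparisons among $n$ items are coherent. One posits a true order, and requires that a better item do at least as well as a worse one against every opponent. This is *strong stochastic transitivity* (SST). The other posits a population of perfectly transitive judges, and lets a randomly drawn judge decide each comparison. This is the *random utility*, or random ranking, model [BM60]. The Bradley–Terry–Luce and Thurstone models are coherent in both senses.

Shah, Balakrishnan, Guntuboyina and Wainwright [SBGW15] developed the estimation theory of the SST class. In their Appendix D, they draw a Venn diagram of the SST, parametric and random ranking classes. It includes an SST matrix on seven items that no distribution over rankings can produce.

The diagram carries no scale. Its example might be a small defect, or the first of a family in which the two notions of coherence become unrelated as $n$ grows. The distinction matters whenever data generated under one model are analyzed under the other. We therefore ask: *how far can an SST matrix be from every random ranking model?*

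The random ranking class is the linear ordering polytope, which has no known concise description and over which linear optimization is NP-hard. Nevertheless, the question has an exact answer.

**Our contributions:** Theorem 1 shows that the largest entrywise distance, over all $n$, is $\varepsilon_*=(11+\sqrt{22})/198$. It also gives the distance for each high signal-to-noise ratio (SNR) subclass of [SBGW15], and shows that the worst case already occurs among parametric models. As a by-product, three quarters of the behavior described by any SST matrix can be attributed to transitive judges, and this fraction is optimal (Corollary 1). Theorem 2 limits the number of distinct rankings, and finds a transition from $\frac1{12}$ to $\varepsilon_*$ when this number is of order $\log n$. Proposition 1 computes several other distances between the classes of [SBGW15] for comparison.

**Related work:** Qualitative relations among these models are classical [BM60, LS65], and Fishburn [Fis92] surveys the linear ordering polytope. Totschnig, Vasishta and Vetta [TVV24] quantify the failure of a general matrix to be a random ranking model in a different way, through the width of the partial orders needed to explain it. We are not aware of previous work on the distance studied here.

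The closest results come from order theory. An SST matrix is described by a nested family of semiorders [Rob71], each of which has a threshold representation [SS58]. Rabinovitch [Rab78] proved that every semiorder is the intersection of three rankings. Averaging these rankings bounds our distance by $\frac16$, which is the best bound we can extract from the literature. The same three rankings give the sufficiency of two-thirds majorities and the attainability of three quarters. For those two statements, our contribution is the proof of optimality.

Placing items in one of two positions by independent coin flips is a device from the study of the fractional dimension of interval orders [BS92, TW98]. Trotter and Winkler [TW98] proved a sharp lower bound there by using Ramsey theory to regularize a random order. We follow the same general strategy, but regularize by an entropy increment argument in the style of Tao [Tao06], which gives explicit error terms.

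**Organization:** Section 2 defines the models, and Section 3 states the results. The theorems are proved in Section 4, and Section 5 lists open questions. Appendix A contains the proof of Proposition 1.

## 2 Background and problem formulation

A *comparison matrix* is a matrix $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ for all $i,j$. The entry $M_{ij}$ is the probability that $i$ beats $j$.

### 2.1 Stochastically transitive models

We use the classes of [SBGW15]. A comparison matrix belongs to $\mathbb C_{\rm SST}$ if the items can be labeled so that $M_{ik}\ge M_{jk}$ for all $i<j$ and all $k$. Equivalently, under such a labeling,
$$\tfrac12\le M_{ij}\le M_{i'j'}\qquad\text{whenever } i'\le i<j\le j'. \tag{1}$$
For $\gamma\in[0,\frac12]$, the class $\mathbb C_{\rm HIGH}(\gamma)$ consists of the SST matrices with $|M_{ij}-\frac12|\ge\gamma$ for all $i\ne j$. In particular, $\mathbb C_{\rm HIGH}(0)=\mathbb C_{\rm SST}$.

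The parametric class $\mathbb C_{\rm PAR}\subset\mathbb C_{\rm SST}$ consists of the matrices $M(F,w)$ with entries $F(w_i-w_j)$. Here $w\in\mathbb R^n$, and $F:\mathbb R\to[0,1]$ is any non-decreasing function with $F(-t)=1-F(t)$. We will often use the *threshold link* $F_\gamma$, given on the positive half-line by
$$F_\gamma(t)=\tfrac12+\gamma\quad(0<t\le1),\qquad F_\gamma(t)=1\quad(t>1).$$
The link $F_0$ describes a judge who notices differences larger than one, and otherwise tosses a coin.

### 2.2 Random ranking models

For a ranking $\pi$, let $T^\pi$ be the comparison matrix with $T^\pi_{ij}=1$ whenever $\pi$ places $i$ above $j$. The class $\mathbb C_{\rm FULL}$ is the convex hull of these $n!$ matrices. We write $\mathbb C_{\rm FULL}(r)$ for the set of convex combinations of at most $r$ of them.

For two classes on $n$ items, define
$$d_n(\mathbb C,\mathbb C'):=\sup_{M\in\mathbb C}\ \inf_{P\in\mathbb C'}\|M-P\|_\infty,$$
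where $\|\cdot\|_\infty$ is the largest absolute entry. A bound in this norm controls the error in predicted probabilities under every design of the comparisons.

## 3 Main results

Throughout, we set
$$\beta:=6-\sqrt{22}=1.3095\ldots,\qquad \varepsilon_*:=\frac1{2(5+\beta)}=\frac{11+\sqrt{22}}{198}.$$

### 3.1 Characterization of the distance

**Theorem 1.** *There is a universal constant $C$ such that, for all $n\ge3$ and $\gamma\in[0,\frac12]$,*
$$\varepsilon_*(1-6\gamma)_+-C\,\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}}\ \le\ d_n\big(\mathbb C_{\rm HIGH}(\gamma),\mathbb C_{\rm FULL}\big)\ \le\ \varepsilon_*(1-6\gamma)_+ .$$
*The lower bound is witnessed by a parametric matrix with link $F_\gamma$. The upper bound is achieved by a random ranking that can be sampled in polynomial time, given the matrix.*

Taking $\gamma=0$ answers our question. Since $\mathbb C_{\rm FULL}$ is convex, the same bound holds for every mixture of SST matrices, even when their underlying orders differ. Hence no population of SST judges can produce a violation of random utility larger than $7.93$ percentage points.

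The theorem also shows that
$$\mathbb C_{\rm HIGH}(\gamma)\subseteq\mathbb C_{\rm FULL}\ \text{ for all } n\quad\Longleftrightarrow\quad\gamma\ge\tfrac16 .$$

The proof is in Section 4.1. For the upper bound, we reduce to the link $F_0$ and mix four explicit sorting rules. For the lower bound, we show that at a typical scale, *any* ranking behaves as if items were dropped independently into tiers. What remains is a non-convex quadratic minimization in an unbounded number of variables. We solve it exactly, and its solution is the source of $\sqrt{22}$.

Another measure of fit is the largest fraction of behavior that a model explains when the remainder is arbitrary [AB21]. Our analysis determines this as well.

**Corollary 1.** *Every $M\in\mathbb C_{\rm SST}$ can be written as $\alpha P+(1-\alpha)N$, where $\alpha=\frac34$, $P\in\mathbb C_{\rm FULL}$, and $N$ is a comparison matrix. For each $\alpha\in(\frac34,1]$, this statement fails when $n$ is large enough.*

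### 3.2 Sharp constants for small populations

The construction behind Theorem 1 flips coins for individual items, and so uses many distinct rankings. The next result shows that a growing number is unavoidable.

**Theorem 2.** *Let $(r_n)$ be a sequence of positive integers tending to infinity. Then*
$$\lim_{n\to\infty}d_n\big(\mathbb C_{\rm SST},\mathbb C_{\rm FULL}(r_n)\big)=\begin{cases}1/12&\text{if } r_n/\log n\to0,\\ \varepsilon_*&\text{if } r_n/\log n\to\infty.\end{cases}$$

The proof, in Section 4.2, shows that $8s$ rankings achieve error $\frac1{12}+\frac1{4s}$ for every $n$. Closing any fixed part of the remaining gap, from $0.0833$ to $0.0792$, requires $\Omega(\log n)$ rankings.

### 3.3 Distances between the other models

The weakly transitive class $\mathbb C_{\rm WST}$ requires $M_{ik}\ge\frac12$ whenever $M_{ij},M_{jk}\ge\frac12$. The moderately transitive class $\mathbb C_{\rm MST}$ requires $M_{ik}\ge\min\{M_{ij},M_{jk}\}$ under the same hypothesis. The following elementary result puts $\varepsilon_*$ in context.

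**Proposition 1.**

(a) *For all $n\ge4$, we have $d_n(\mathbb C_{\rm SST},\mathbb C_{\rm PAR})=\frac18$.*

(b) *Both $d_n(\mathbb C_{\rm MST},\mathbb C_{\rm FULL})$ and $d_n(\mathbb C_{\rm WST},\mathbb C_{\rm FULL})$ tend to $\frac14$.*

(c) *For all $n\ge2$, we have $\frac12-\frac1n\le d_n(\mathbb C_{\rm FULL},\mathbb C_{\rm SST})\le\frac12$.*

In the worst case, then, random rankings approximate SST matrices better than parametric models do, even with a freely chosen link. In the reverse direction, SST matrices do asymptotically no better than the constant matrix $\frac12$.

## 4 Proofs of main results

Given scores $w$, we call $\lfloor w_i\rfloor$ the *level* of item $i$ and $w_i-\lfloor w_i\rfloor$ its *phase*. Logarithms are natural.

### 4.1 Proof of Theorem 1

#### 4.1.1 Proof of upper bound

Label the items so that (1) holds, which can be done by sorting the row sums. Let $T$ be the matrix of the ranking $1,2,\ldots,n$. We use two lemmas. The first is a form of the representation in [SS58, Rob71].

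**Lemma 1.** *Let $M$ satisfy (1), and let $\theta\in[0,1)$. One can compute in polynomial time scores $w^\theta_1>\cdots>w^\theta_n$ with distinct phases such that, for $i<j$,*
$$w^\theta_i-w^\theta_j>1\iff 2M_{ij}-1>\theta .$$

**Lemma 2.** *Let $w_1>\cdots>w_n$ have distinct phases, and let $M=M(F_0,w)$. Then:*

(a) *$M$ is within $\varepsilon_*$ of $\mathbb C_{\rm FULL}$;*

(b) *$\frac13T+\frac23M\in\mathbb C_{\rm FULL}$;*

(c) *$M$ is within $\frac1{12}$ of $\mathbb C_{\rm FULL}(8)$.*

*In each case, the random ranking can be sampled in polynomial time.*

By Lemma 1, every $M$ satisfying (1) has the representation
$$M=\int_0^1M(F_0,w^\theta)\,d\theta. \tag{2}$$
Drawing $\theta$ uniformly therefore extends parts (a) and (b) of Lemma 2 to all such $M$.

Now let $M\in\mathbb C_{\rm HIGH}(\gamma)$. We may assume $\gamma<\frac12$, since otherwise $M=T$. Then $M=2\gamma T+(1-2\gamma)M'$ for a comparison matrix $M'$ satisfying (1), and $Q:=\frac13T+\frac23M'$ lies in $\mathbb C_{\rm FULL}$. If $\gamma\ge\frac16$, then $M$ is a convex combination of $Q$ and $T$. If $\gamma<\frac16$, then
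$$M=6\gamma\,Q+(1-6\gamma)M',$$
and replacing $M'$ by its approximation gives error at most $(1-6\gamma)\varepsilon_*$. This proves the upper bound, subject to the two lemmas.

**Proof of Lemma 1:** For $i<j$, write $i\succ j$ if $2M_{ij}-1>\theta$. Starting from $w_1=\frac12$, we choose each $w_j$ to be an odd multiple of $2^{-j}$. This makes the phases distinct.

Suppose that $w_1,\ldots,w_{j-1}$ have been chosen. By (1), we have $\{i:i\succ j\}=\{1,\ldots,p\}$ for some $0\le p\le j-1$. We need
$$w_j<w_{j-1},\qquad w_j<w_p-1\ \ (\text{if }p\ge1),\qquad w_j>w_{p+1}-1\ \ (\text{if }p\le j-2).$$
The third condition is clearly compatible with the second. It is also compatible with the first. Indeed, either $p+1=j-1$, or $p+1\not\succ j-1$ by (1), and in both cases $w_{p+1}-w_{j-1}<1$. The conditions thus define a non-empty open interval whose finite endpoints are multiples of $2^{-(j-1)}$. Take $w_j$ to be its right endpoint minus $2^{-j}$. ∎

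**Proof of Lemma 2:** Denote the phases by $q_i$. We divide the pairs $i<j$ into five types:

- **I:** the levels are equal;
- **II:** the levels differ by one, and $q_i<q_j$;
- **III:** the levels differ by one, and $q_i>q_j$;
- **IV:** the levels differ by two, and $q_i<q_j$;
- **V:** all other pairs.

Say that the pair is *upset* if $j$ beats $i$. Under $M$, this has probability $\frac12$ for types I and II, and probability zero for the others.

A *rule of period $p$* generates a ranking as follows. Add one common uniform element of $\{0,\ldots,p-1\}$ to all the levels, and cut the integers into blocks $\{ap,\ldots,ap+p-1\}$. Higher blocks are ranked above lower ones. Within a block, the items are assigned to tiers, and higher tiers are ranked above lower ones. A *direct* tier puts larger phases on top, and a *reversed* tier puts smaller phases on top.

Let $\xi:=(2-\beta)/4=0.1726\ldots$. We use five rules.

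- $R_1$ has period 1, and each block is one reversed tier.
- $R_2$ and $R_3$ have periods 2 and 3, and each block is one direct tier.
- $R_{\rm sw}$ has period 2. Each level is a reversed tier, and the lower level of a block is placed on top.
- $R_9$ has period 9, with four direct tiers per block. Items are assigned to tiers independently, according to the position of their level in the block:

| position | 0, 1 | 2 | 3 | 4 | 5 | 6 | 7, 8 |
|---|---|---|---|---|---|---|---|
| tier | 1 | 1 w.p. $\xi$, else 2 | 2 | 2 w.p. $\frac12$, else 3 | 3 | 4 w.p. $\xi$, else 3 | 4 |

No rule upsets a pair of type V. The other upset probabilities are:

| rule | I | II | III | IV |
|---|---|---|---|---|
| $R_1$ | $1$ | $0$ | $0$ | $0$ |
| $R_2$ | $0$ | $1/2$ | $0$ | $0$ |
| $R_3$ | $0$ | $2/3$ | $0$ | $1/3$ |
| $R_{\rm sw}$ | $1$ | $1/2$ | $1/2$ | $0$ |
| $R_9$ | $\big(2\xi(1-\xi)+\frac14\big)/9$ | $5/9$ | $0$ | $(1+\xi)/9$ |

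Only the last row needs comment. A pair of type I is upset exactly when $j$ receives a higher tier than $i$. A pair on different levels is upset exactly when the two items share a tier and $q_i<q_j$. Summed over the nine shifts, the probabilities of sharing a tier are:

- $2\big(1+\xi+(1-\xi)+\frac12\big)=5$ at level difference one;
- $2\big(\xi+\frac{1-\xi}2\big)=1+\xi$ at level difference two;
- zero at larger differences.

For part (b), the mixture $\frac13R_1+\frac23R_2$ has upset probabilities $(\frac13,\frac13,0,0)$, as required. For part (c), the mixture $\frac14R_1+\frac13R_2+\frac14R_3+\frac16R_{\rm sw}$ uses at most eight rankings, and has upset probabilities $(\frac5{12},\frac5{12},\frac1{12},\frac1{12})$.

For part (a), put $\rho=\sqrt{22}$, and give $R_1,R_2,R_{\rm sw},R_9$ the respective weights
$$\frac{13+2\rho}{99},\qquad\frac{57-12\rho}{99},\qquad\frac{11+\rho}{99},\qquad\frac{18+9\rho}{99}.$$
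These sum to one, and are positive because $57^2>144\cdot22$. We have $1+\xi=\rho/4$ and $2\xi(1-\xi)+\frac14=(3\rho-13)/2$. The upset probabilities, multiplied by $99$, are therefore
$$\begin{aligned}
\text{I:}&\quad(13+2\rho)+(11+\rho)+\tfrac12(2+\rho)(3\rho-13)=44-\tfrac\rho2,\\
\text{II:}&\quad\tfrac12(57-12\rho)+\tfrac12(11+\rho)+5(2+\rho)=44-\tfrac\rho2,\\
\text{III:}&\quad\tfrac12(11+\rho),\\
\text{IV:}&\quad\tfrac14\rho(2+\rho)=\tfrac12(11+\rho).
\end{aligned}$$
The probabilities themselves are $(\frac12-\varepsilon_*,\frac12-\varepsilon_*,\varepsilon_*,\varepsilon_*)$. ∎

#### 4.1.2 Proof of lower bound

Fix $m\ge2$ and a finite set of phases in $[0,1)$. For every level $k\in[m]$ and every phase $q$, create an item $(k,q)$ with score $k+q$. Let $M^\gamma$ be the resulting parametric matrix with link $F_\gamma$. It belongs to $\mathbb C_{\rm HIGH}(\gamma)$.

We separate $M^\gamma$ from $\mathbb C_{\rm FULL}$ by an affine functional. Given a random pair of phases $q^0<q^1$, associate with each comparison matrix $P$ the $m\times m$ array
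$$A_P(k,l):=\mathbb E\big[P_{(k,q^0),(l,q^1)}\big].$$
For $\lambda\in\{1,\beta\}$, define
$$\Phi_\lambda(A):=\sum_{k=1}^mA(k,k)+2\sum_{k=1}^{m-1}\big(1-A(k+1,k)-A(k,k+1)\big)-\lambda\sum_{k=1}^{m-2}\big(1-A(k+2,k)\big).$$
For $P=M^\gamma$, the entries at $(k,k)$, $(k+1,k)$, $(k,k+1)$ and $(k+2,k)$ are $\frac12-\gamma$, $\frac12+\gamma$, $0$ and $1$. This holds whatever the law of the phases, and gives $\Phi_\lambda(A_{M^\gamma})=(3m-2)(\frac12-\gamma)$. The coefficients of the entries of $A$ in $\Phi_\lambda$ have total absolute value at most $(5+\lambda)m$. Hence, for every $P$,
$$\|M^\gamma-P\|_\infty\ \ge\ \frac{(3m-2)(\frac12-\gamma)-\Phi_\lambda(A_P)}{(5+\lambda)m}. \tag{3}$$

We first bound $\Phi_\lambda$ on a special family. Call $A$ a *tier array* if
$$A(k,l)=\sum_{z>z'}\mu_k(z)\mu_l(z')+\sum_z\tau_z\,\mu_k(z)\mu_l(z) \tag{4}$$
for some probability vectors $\mu_1,\ldots,\mu_m$ on a finite totally ordered set, and some numbers $\tau_z\in[0,1]$.

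**Lemma 3.** *Every tier array satisfies $\Phi_\beta(A)\le m$. If all the $\mu_k$ are point masses, then also $\Phi_1(A)\le m$.*

With a suitable law for the phases, this bound nearly extends to arbitrary rankings. Let $D=m^2$. Take as phases the multiples of $2^{-D}$ in $[0,1)$, identified with strings of $D$ bits. Draw a depth $d\in[D]$ uniformly, and then a string $v\in\{0,1\}^{d-1}$ uniformly. Let $q^0$ and $q^1$ be independent uniform extensions of $v0$ and $v1$.

**Lemma 4.** *For this law, every $P\in\mathbb C_{\rm FULL}$ satisfies $\Phi_\beta(A_P)\le m+35\sqrt{m\log m}$.*

Substituting into (3) shows that, on $m2^{m^2}$ items,
$$\inf_{P\in\mathbb C_{\rm FULL}}\|M^\gamma-P\|_\infty\ \ge\ \varepsilon_*(1-6\gamma)-6\sqrt{\frac{\log m}m}.$$
For general $n\ge32$, take the largest $m$ with $m2^{m^2}\le n$, and add further items with distinct scores. This cannot decrease the distance, since the restriction of a random ranking is a random ranking. As $m$ is of order $\sqrt{\log n}$, the lower bound follows for $\gamma\le\frac16$. It is trivial for $\gamma>\frac16$, and the cases $n<32$ are absorbed into $C$. We now prove the two lemmas.

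**Proof of Lemma 3:** The functional is affine in $\tau$, so we may assume that every $\tau_z$ is $0$ or $1$. Write $\mu_k=\nu_k+\nu_k'$, where $\nu_k$ is the restriction of $\mu_k$ to $\{z:\tau_z=0\}$. From (4),
$$A(k,l)+A(l,k)=1-\langle\nu_k,\nu_l\rangle+\langle\nu'_k,\nu'_l\rangle,\qquad 1-A(k,l)\ge\langle\nu_k,\nu_l\rangle .$$
Define $c(\nu):=2\|\nu\|_1-\|\nu\|_1^2+\|\nu\|_2^2$. Since $\|\nu_k'\|_2\le1-\|\nu_k\|_1$, the first identity gives $A(k,k)\le1-\frac12c(\nu_k)$. It follows that $\Phi_\lambda(A)\le m-\frac12E_\lambda(\nu)$, where
$$E_\lambda(\nu):=\sum_k\Big(c(\nu_k)-4\langle\nu_k,\nu_{k+1}\rangle+2\lambda\langle\nu_k,\nu_{k+2}\rangle\Big),$$
and $\nu_k=0$ for $k\notin[m]$. We call $E_\lambda$ the *energy*, and must show that it is non-negative.

Call a row $\nu_k$ *pure* if it is a standard basis vector $e_z$, in which case $c(\nu_k)=2$. If the $\mu_k$ are point masses, then every row is pure or zero. For each pure row,
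$$\langle\nu_{k-1},\nu_k\rangle+\langle\nu_k,\nu_{k+1}\rangle\le1+\langle\nu_{k-1},\nu_{k+1}\rangle .$$
Summing over the pure rows gives $E_1(\nu)\ge0$, which proves the second claim.

For the first claim, suppose that some finite sequence of sub-probability vectors has $E_\beta<0$. Choose one with the fewest non-zero entries. Then minimize $E_\beta$ over the compact set of sequences supported on these entries, and call the minimizer $\nu$. It has negative energy, whereas *every sequence with fewer non-zero entries has non-negative energy*. We determine its structure in five steps.

*(i) Every non-zero row has mass one.* As a function of a single entry, $E_\beta$ is affine, because the quadratic terms of $c$ cancel. If $0<\|\nu_k\|_1<1$, a positive entry of $\nu_k$ can move in both directions. The affine function is then constant, and the entry can be set to zero, a contradiction. We call a non-zero row *mixed* if it is not pure.

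*(ii) If $\nu_k(z)>0$, then $\nu_{k-1}(z)+\nu_{k+1}(z)>0$.* Otherwise, deleting this entry increases no term of the energy.

*(iii) The non-zero rows are consecutive, and neighboring ones have intersecting supports.* Otherwise, $\langle\nu_k,\nu_{k+1}\rangle=0$ at a cut with non-zero rows on both sides. All terms crossing the cut are non-negative, so one side alone has negative energy. We may thus number the non-zero rows $1,\ldots,K$.

*(iv) No two neighboring rows are both mixed.* Suppose that $\nu_k$ and $\nu_{k+1}$ are. Choose $z$ in both supports, and points $y,y'\ne z$ in the respective supports. Add $t(e_z-e_y)$ to $\nu_k$ and $t(e_z-e_{y'})$ to $\nu_{k+1}$. The coefficient of $t^2$ in the energy is
$$2+2-4\big(1+\mathbf 1\{y=y'\}\big)\le0 .$$
By concavity, the energy is negative at one of the two endpoints of the feasible range of $t$. At that endpoint an entry vanishes, a contradiction.

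By (ii) and (iv), every mixed row is a convex combination of its two neighbors, which are pure and distinct. In particular, rows $1$ and $K$ are pure.

*(v) No two neighboring rows among $2,\ldots,K-1$ are both pure.* Such rows $k,k+1$ would be equal by (iii), so that $E_\beta(\nu_k,\nu_{k+1})=2+2-4=0$. Every term of the energy involves rows at distance at most two. Therefore
$$E_\beta(\nu_1,\ldots,\nu_K)=E_\beta(\nu_1,\ldots,\nu_{k+1})+E_\beta(\nu_k,\ldots,\nu_K).$$
Both sequences on the right have fewer non-zero entries than $\nu$, a contradiction.

The cases $K=1$ and $K=2$ have energies $2$ and $0$. So $K\ge3$, and rows $2,\ldots,K-1$ alternate between pure and mixed. Prepend a zero row if row $2$ is mixed, and append one if row $K-1$ is mixed. The sequence then has the form
$$(1-s_0)e_{z_1},\ \ e_{z_1},\ \ s_1e_{z_1}+(1-s_1)e_{z_2},\ \ e_{z_2},\ \ \ldots,\ \ e_{z_L},\ \ s_Le_{z_L},$$
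with $L\ge1$, $s_0,s_L\in\{0,1\}$ and $s_1,\ldots,s_{L-1}\in(0,1)$. A mixed row has $c=2-2s_i(1-s_i)$, and its inner products with its two neighbors sum to one. Adding up the terms gives
$$E_\beta(\nu)\ge-2(s_L-s_0)-2\sum_is_i(1-s_i)+2\beta\sum_{i=1}^L(1-s_{i-1})s_i .$$
Using the identity $2(1-a)b=a(1-a)+b(1-b)+(b-a)^2+(b-a)$, we can rewrite this as
$$E_\beta(\nu)\ge G(s)-(2-\beta)(s_L-s_0),$$
where
$$G(s):=2(\beta-1)\sum_is_i(1-s_i)+\beta\sum_{i=1}^L(s_i-s_{i-1})^2 .$$
Every term of $G$ is non-negative, and $\beta<2$. To reach a contradiction, it is thus enough to show that
$$G(s)\ge2-\beta\qquad\text{for all } s\in[0,1]^{L+1}\text{ with } s_0=0,\ s_L=1. \tag{5}$$

In the variables $s_1,\ldots,s_{L-1}$, the quadratic part of $G$ is
$$2\sum_{i=1}^{L-1}s_i^2-2\beta\sum_{i=1}^{L-2}s_is_{i+1}.$$
For $L=4$, it is positive definite, because $\beta<\sqrt2$. Moreover, $G$ is invariant under $s_i\mapsto1-s_{4-i}$. The minimum is therefore attained at a point $(0,x,\frac12,1-x,1)$, where
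$$G=4x^2-(4-2\beta)x+\beta-\tfrac12=2-\beta+4(x-\xi)^2 .$$
The last equality uses $\beta^2-12\beta+14=0$. This proves (5) for $L=4$, and also for $L<4$ by padding with zeros.

For $L\ge5$, the quadratic part takes the value $52-42\beta<0$ at $(2,3,3,2,0,\ldots,0)$. A minimizer over the cube must then have $s_i\in\{0,1\}$ for some $0<i<L$. Discard the coordinates before $i$ if $s_i=0$, and those after $i$ if $s_i=1$. This does not increase $G$, so (5) follows by induction on $L$. ∎

The minimizer $(0,\xi,\frac12,1-\xi,1)$ in this proof is exactly the rule $R_9$.

**Proof of Lemma 4:** Since $\Phi_\beta$ is affine, we may take $P=T^\pi$ for a single ranking $\pi$. An *interval* is a set of items that are consecutive in $\pi$. Disjoint intervals are ordered by $\pi$.

*Step 1: Partitions.* For a string $v$ of length less than $D$, say that an item is *under* $v$ if its phase begins with $v$. Let $N_v$ be the number of such items. Choose a partition $\mathcal Q_v$ of all the items into at most $m^2$ intervals, each containing at most $\lceil N_v/m^2\rceil$ items under $v$. For a string $u$ of length at most $D$, let $\mathcal P_u$ be the common refinement of the partitions $\mathcal Q_v$ over the proper prefixes $v$ of $u$. It has at most $1+D(m^2-1)\le m^4$ intervals.

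Let $(\kappa,B)$ be a uniformly random item, with level $\kappa$ and bits $B_1,\ldots,B_D$. For $0\le j\le m$, define:

- $U_j$, the string of the first $jm$ bits;
- $Z_j$, the interval of $\mathcal P_{U_j}$ containing the item.

For a depth $d$, let $j=j(d)$ satisfy $jm<d\le(j+1)m$, and define:

- $V_d$, the string of the first $d-1$ bits;
- $Y_d$, the interval containing the item in the common refinement of $\mathcal P_{U_j}$ and $\mathcal Q_{V_d}$.

Both $(U_j,Z_j)$ and $(V_d,B_d,Y_d)$ are functions of $(U_{j+1},Z_{j+1})$.

*Step 2: Comparison with a tier array.* Fix $d$, and condition on $V_d=v$. Let $A_{d,v}$ be the array $A_P$ computed conditionally on $(d,v)$. For $k\in[m]$ and $b\in\{0,1\}$, let

- $p_{k,b}$ be the law of $Y_d$ given $\kappa=k$ and $B_d=b$;
- $\mu_k$ be the law of $Z_j$ given $\kappa=k$;
- $\eta_{b,z}$ be the law of $Y_d$ given $B_d=b$ and $Z_j=z$.

If the last event is null, take any law on the subintervals of $z$ in the refined partition. Put $\tilde p_{k,b}:=\sum_z\mu_k(z)\eta_{b,z}$, and let $\delta_{k,b}$ be its total variation distance from $p_{k,b}$.

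The items $(k,q^0)$ and $(l,q^1)$ are independent, and their intervals have laws $p_{k,0}$ and $p_{l,1}$. The interval of the first item contains at most $N_v/m^2$ other items under $v$. The second item is uniform on a set of $N_v/(2m)$ items under $v$, which excludes the first. Hence the two share an interval with probability at most $2/m$.

Now draw two intervals independently from $\tilde p_{k,0}$ and $\tilde p_{l,1}$, and let $\tilde A(k,l)$ be the probability that the first is strictly above the second. Then
$$|A_{d,v}(k,l)-\tilde A(k,l)|\le\tfrac2m+\delta_{k,0}+\delta_{l,1}.$$
The array $\tilde A$ has the form (4), where $\tau_z$ is the probability that a draw from $\eta_{0,z}$ is strictly above an independent draw from $\eta_{1,z}$. In any row or column of the array, the coefficients of $\Phi_\beta$ have total absolute value at most $5+\beta<7$. Lemma 3 therefore gives
$$\Phi_\beta(A_{d,v})\le m+14+7\sum_{k,b}\delta_{k,b}. \tag{6}$$

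*Step 3: Entropy increments.* Write $H$ for entropy and $I$ for mutual information. For fixed $d$, the chain rule shows that the average of $D_{\rm KL}(p_{k,b}\|\tilde p_{k,b})$ over $v,k,b$ equals
$$I(Z_j;B_d\mid\kappa,V_d)+I(Y_d;\kappa\mid V_d,B_d,Z_j). \tag{7}$$
Summed over the $m$ depths with a given value of $j$, the first term gives
$$I(Z_j;U_{j+1}\mid\kappa,U_j)\le H(Z_j\mid U_j)\le4\log m .$$
By the last sentence of Step 1, the second term is at most
$$I(\kappa;V_d,B_d,Y_d\mid U_j,Z_j)\le H(\kappa\mid U_j,Z_j)-H(\kappa\mid U_{j+1},Z_{j+1}).$$
These differences sum over $j$ to at most $\log m$.

Thus the average of (7) over all $m^2$ depths is at most $5(\log m)/m$. By the inequalities of Pinsker and Jensen, the average of $\delta_{k,b}$ over $d,v,k,b$ is at most $\sqrt{5(\log m)/(2m)}$. Averaging (6), we conclude that
$$\Phi_\beta(A_P)\le m+14+14\sqrt{\tfrac52m\log m}\le m+35\sqrt{m\log m}.\qquad∎$$

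### 4.2 Proof of Theorem 2

#### 4.2.1 Proof of upper bounds

Replace the integral (2) by an average over $\theta=(i-\frac12)/s$, for $i\in[s]$. This changes each entry by at most $\frac1{4s}$. By Lemma 2(c),
$$d_n\big(\mathbb C_{\rm SST},\mathbb C_{\rm FULL}(8s)\big)\le\tfrac1{12}+\tfrac1{4s}.$$

Next, draw $r$ independent rankings from the distribution in Theorem 1, a standard way to sparsify a random utility model (see, e.g., [CKT21]). By Hoeffding's inequality, the probability that some empirical marginal errs by more than $t$ is less than $n^2e^{-2rt^2}$. Hence
$$d_n\big(\mathbb C_{\rm SST},\mathbb C_{\rm FULL}(r)\big)\le\varepsilon_*+\sqrt{(\log n)/r}.$$

#### 4.2.2 Proof of lower bounds

When $r_n/\log n\to\infty$, the lower bound follows from Theorem 1. Suppose then that $r=r_n=o(\log n)$. Fix $m\ge2$, and consider the matrix $M^0$ of Section 4.1.2 with $N=\lfloor n/m\rfloor$ phases. As before, leftover items can be ignored. Let $P$ be a mixture of $r$ rankings. We apply (3) with $\lambda=1$, choosing the law of the phases to depend on these rankings.

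For each set $S$ of phases and each of the $r$ rankings $\pi$, choose a partition $\mathcal Q^\pi_S$ of the items into at most $m^3$ intervals of $\pi$, each containing at most $\lceil|S|/m^2\rceil$ items of $[m]\times S$. Define partitions $\mathcal S_0,\mathcal S_1,\ldots$ of the phases, beginning with the trivial one. Two phases $q,q'$ in a class $S\in\mathcal S_j$ stay together in $\mathcal S_{j+1}$ if, for every $k$ and each of the $r$ rankings, the items $(k,q)$ and $(k,q')$ share an interval of $\mathcal Q_S^\pi$. For $j<m^3$ and all large $n$,
$$|\mathcal S_j|\le m^{3rm^4}\le N/m .$$

Draw $j\in\{0,\ldots,m^3-1\}$ and a phase $q$ uniformly and independently. Let $S$ be the class of $q$ in $\mathcal S_j$, and draw $q'$ uniformly from $S$. Then $q'$ is also uniform and independent of $j$. Let $q^0<q^1$ be these two phases in increasing order. If $q=q'$, use an arbitrary fixed pair instead.

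Fix one of the rankings $\pi$. Consider the common refinement of the partitions $\mathcal Q^\pi_{S'}$, over the classes $S'\supseteq S$ in $\mathcal S_0,\ldots,\mathcal S_{j-1}$. By construction, the whole set $\{k\}\times S$ lies in one interval $z_k$ of this refinement. Each of the following events has probability at most $1/m$.

1. *The phases $q$ and $q'$ coincide.* Given $j$, this has probability $|\mathcal S_j|/N$.
2. *For some $k\neq l$ with $z_k=z_l$, the partition $\mathcal Q_S^\pi$ separates $(k,q)$ from $(l,q)$, or $(k,q')$ from $(l,q')$.* For a given phase and pair of levels, this happens for at most one value of $j$, namely the first stage at which the two items are separated. The probability is thus at most $2\binom m2/m^3$.
3. *The phases differ, but an item of phase $q$ shares an interval of $\mathcal Q^\pi_S$ with an item of phase $q'$.* Each of the $m$ items of phase $q$ shares its interval with at most $|S|/m^2$ other items of $[m]\times S$.

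Suppose that none of these events occurs. If $z_k\ne z_l$, the order of these intervals decides the comparison of $(k,q^0)$ with $(l,q^1)$. For each $z$, the items $(k,q^0)$ with $z_k=z$ all lie in one interval of $\mathcal Q_S^\pi$, and the items $(l,q^1)$ with $z_l=z$ all lie in another. Their comparisons therefore have a common outcome $\tau_z$. So the array of outcomes is a tier array with point masses, and Lemma 3 gives $\Phi_1\le m$.

Since $\Phi_1\le3m$ in all cases, we obtain $\Phi_1(A_{T^\pi})\le m+6$. This holds for each of the $r$ rankings, and hence for $P$. By (3),
$$\|M^0-P\|_\infty\ge\frac1{12}-\frac7{6m}.$$
Letting $n\to\infty$ and then $m\to\infty$ completes the proof. ∎

### 4.3 Proof of Corollary 1

Let $M$ satisfy (1). Section 4.1.1 shows that $P=\frac13T+\frac23M$ lies in $\mathbb C_{\rm FULL}$. We have $M=\frac34P+\frac14(2M-T)$, and $2M-T$ is a comparison matrix.

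Conversely, suppose that $M^0=\alpha P+(1-\alpha)N$ in the setting of Lemma 4. Then $\alpha P\le M^0$ entrywise. Thus $P$ agrees with $M^0$ wherever $M^0$ is $0$ or $1$, and its other entries lie in $[1-\frac1{2\alpha},\frac1{2\alpha}]$. It follows that
$$(3m-2)\Big(1-\frac1{2\alpha}\Big)\le\Phi_\beta(A_P)\le m+35\sqrt{m\log m}.$$
If $\alpha>\frac34$, this fails for large $m$, and the failure persists when items are added. ∎

## 5 Discussion

We have shown that strong stochastic transitivity implies random utility up to an error of exactly $\varepsilon_*$, and implies it outright when all majorities are at least two-thirds. Three questions remain open.

First, the upper bound in Theorem 1 holds for every $n$, but our lower bound approaches it slowly. We do not know the true rate of convergence, and for small $n$ the distance may be considerably less than $\varepsilon_*$.

Second, in the normalized squared Frobenius norm used in [SBGW15], Theorem 1 bounds the approximation error by $\varepsilon_*^2<0.0063$. Our lower bound puts much of its weight on pairs with nearly equal phases, so it does not determine the sharp constant for that loss.

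Third, there is a counterpart to the two-thirds threshold at low SNR. If an SST matrix $M$ has all its entries in $[\frac14,\frac34]$, then $M'=2M-\frac12$ is SST, and
$$M=\tfrac34\big(\tfrac13T+\tfrac23M'\big)+\tfrac14T^{\top}\in\mathbb C_{\rm FULL}.$$
We do not know the largest interval with this property.

## Appendix A: Proof of Proposition 1

**Part (a).** Apply Lemma 1 with $\theta=\frac12$, and use the link equal to $\frac58$ on $(0,1]$ and to $\frac78$ on $(1,\infty)$. The error is at most $\frac18$.

For the lower bound, we use the four-item obstruction of [SBGW15, Appendix B] with different entries. Take
$$M_{34}=\tfrac12,\qquad M_{12}=M_{13}=M_{23}=\tfrac34,$$
and set all other entries above the diagonal to one. This matrix satisfies (1). A parametric matrix $P$ at distance less than $\frac18$ would have $P_{12}>P_{34}$ and $P_{13}<P_{24}$. The first inequality forces $w_1+w_4>w_2+w_3$, and the second forces the reverse.

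**Part (b).** Note that $\mathbb C_{\rm MST}\subseteq\mathbb C_{\rm WST}$. If $M\in\mathbb C_{\rm WST}$, the relation $M_{ij}\ge\frac12$ is complete and transitive. We can therefore label the items so that all entries above the diagonal lie in $[\frac12,1]$. Then $\frac34T+\frac14T^\top$ is within $\frac14$ of $M$.

For the lower bound, split the items into groups $S$ and $S'$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. By Hoeffding's inequality and a union bound over rankings, there are signs $\sigma\in\{\pm1\}^{S\times S'}$ with
$$\Big|\sum\sigma_{ij}T^\pi_{ij}\Big|\le n^{3/2}\sqrt{\log n}\qquad\text{for all }\pi .$$
Ranking $S$ above $S'$ gives the same bound for $|\sum\sigma_{ij}|$.

Fix $\delta\in(0,\frac12)$, and set $M_{ij}=\frac12$ within each group. For $(i,j)\in S\times S'$, set $M_{ij}=1$ if $\sigma_{ij}=1$, and $M_{ij}=\frac12+\delta$ otherwise. If $M_{ij},M_{jk}\ge\frac12$, then one of these two entries equals $\frac12$, and $M_{ik}\ge\frac12$. So $M\in\mathbb C_{\rm MST}$. For every $P\in\mathbb C_{\rm FULL}$,
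$$|S||S'|\,\|M-P\|_\infty\ge\sum\sigma_{ij}(M_{ij}-P_{ij})\ge\Big(\frac14-\frac\delta2\Big)|S||S'|-2n^{3/2}\sqrt{\log n}.$$
Now let $n\to\infty$ and $\delta\to0$.

**Part (c).** The constant matrix $\frac12$ gives the upper bound. For the lower bound, let $P$ be the uniform mixture of the $n$ cyclic shifts of $1,\ldots,n$. Then $P_{i,i+1}=1-\frac1n$ for all $i$, with indices taken modulo $n$. In any SST matrix $M$, the lowest item $i$ has $M_{i,i+1}\le\frac12$. ∎
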